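# A Note on Multi-Pass Samplers for Turnstile Streams of Unrestricted Length

Claude

*Autonomous unpublished manuscript*

We ask how much memory a sampler saves by reading a turnstile stream $r$ times. A vector $x\in\mathbb Z^n$ starts at $0$, and each update adds $\pm1$ to one coordinate. We promise that the *final* vector is nonzero and lies in $\{-1,0,1\}^n$. For every $p$, an $\ell_p$-sampler with failure probability $\delta$ must then output a uniform element of the support, up to statistical distance $\delta$. A *support-finder* only has to output some element of the support, with probability at least $1-\delta$.

An algorithm with space $s$ has a free read-only random string and $2^s$ states. Its next state depends on the random string, the pass number, the current state and the update. Its output depends on the random string and the final state. As in [LNW14, AHLW16], it must be correct on streams of any length, with any intermediate entries.

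For one pass, Nelson, Pachocki and Wang [NPW17] proved a lower bound of $\Omega\big(\log^2 n\log\frac1\delta/(\log\log n+\log\log\frac1\delta)^2\big)$ bits. Kapralov et al. [KNP+17] improved it to the optimal $\Omega(\log^2n\log\frac1\delta)$. They point out that this bound fails for two passes, where $O(\log n\log\frac1\delta)$ bits suffice [JST11]. For two or more passes we know of no lower bound beyond $\Omega(\log n+\log\frac1\delta)$. Tradeoffs with the number of rounds are known for deterministic linear queries [ACK20, CS21].

Throughout, $r\ge2$ is a constant, $n$ is large, logarithms are binary, and

$$2^{-n^{0.01}}\le\delta\le\tfrac12. \tag{1}$$

In the model above, we show that the space needed by $r$-pass samplers and support-finders is

$$\Omega\left(\log n+\frac{\log^{2/r}n\,\log\frac1\delta}{(\log\log n+\log\log\frac1\delta)^{O(1)}}\right)\qquad\text{and}\qquad O\left(\log n+\log^{2/r}n\,\log\tfrac1\delta\right).$$

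All constants, including the exponent $O(1)$, may depend on $r$. This extends the bound of [NPW17] to every constant number of passes, with the optimal exponent. For $\delta=1/n$, the space is $\log^{1+2/r}n$ up to a power of $\log\log n$, so each additional pass helps.

Write $L=\log n$, $t=\log\frac1\delta$, $\Lambda=\log(tL)$ and $j_0=\lceil r/2\rceil-1$. The notation $\tilde O$ hides a factor $\Lambda^{O(1)}$. Section 1 gives the elementary lower bound, Section 2 the upper bound, and Section 3 the main lower bound.

We first replace the algorithm by a *sketch*. A sketch with $s$ bits per round starts from $\mathcal L_0=\mathbb Z^n$. In round $j$ it chooses a subgroup $\mathcal L_j\subseteq\mathcal L_{j-1}$ of index at most $2^s$, based on what it has seen, and learns the coset $x+\mathcal L_j$. The next lemma is a form of the reduction in [LNW14, AHLW16]. We prove it because we need the failure probability to be preserved.

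**Lemma 1.** *An $r$-pass support-finder with space $s$ yields a randomized $r$-round sketch for support-finding with $s$ bits per round and the same failure probability.*

*Proof.* Let $\mathcal Q$ be the disjoint union of the state sets of all transition tables on $2^s$ states. It is finite, and every stream acts on it. Choose a zero-sum stream $\omega$ whose image $\mathcal Q_0$ is smallest. For any stream $\alpha$, the stream $\alpha\omega$ permutes $\mathcal Q_0$. Otherwise $\omega\alpha\omega$ followed by the negation of $\alpha$ would have a smaller image. Replacing $\omega$ by a power, assume it fixes $\mathcal Q_0$ pointwise.

Let $\Pi_x$ be the set of permutations induced by streams $\alpha\omega$ of sum $x$. Since $\Pi_x\Pi_y\subseteq\Pi_{x+y}$, these sets have equal size, and $K_0=\{(g,x):g\in\Pi_x\}$ is a group. On input $x$, choose $g\in\Pi_x$ uniformly and run the algorithm on a corresponding stream $\omega\alpha\omega$.

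Fix the random string. In pass $j$, the state $p_j\in\mathcal Q_0$ after the prefix $\omega$ is determined by the earlier passes. The pass ends at the image of $p_j$ under $g$. Let $K_j$ be the stabilizer of $p_j$ in $K_{j-1}$, which has index at most $2^s$. Let $\mathcal L_j$ be its projection to $\mathbb Z^n$.

The pairs $(g,x)$ that produce given results in the first $j$ passes form a coset of $K_j$. So the probability of these results on input $x$ is constant on one coset of $\mathcal L_j$ and zero elsewhere. A sketch that learns $x+\mathcal L_j$ can therefore sample the result of pass $j$ from its correct conditional law. $\square$

**Remark 1.** *Long streams are used only in Lemma 1. If an algorithm maintains in each pass only a linear image of $x$ in a group of order at most $2^s$, our lower bounds hold for streams of length at most $n$.*

**Remark 2.** *The one-pass bounds of [NPW17, KNP+17] hold for short streams that stay binary. We do not prove this for general multi-pass algorithms. Such restrictions can separate streaming from sketching [KP20].*

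## 1 $\Omega(\log n+\log\frac1\delta)$ Bits Lower Bound

**Lemma 2.** *Every $r$-pass support-finder has $rs\ge\frac12\max(L,t)$.*

*Proof.* Apply Lemma 1. A deterministic sketch has at most $2^{rs}$ outputs. Taking $x$ to be a random unit vector gives $2^{rs}\ge n/2$.

Next take $x=a-a'$, with $a,a'$ independent and uniform in $\{0,1\}^n$. Fix the coins, and let $i$ and $\mathcal L_r$ be the output and the last subgroup on input $0$. With probability at least $2^{-2-rs}$, we have $a_i=a_i'=0$ and $x\in\mathcal L_r$. The sketch then fails, unless $x=0$. Hence $2^{-2-rs}\le\delta+2^{-n}\le2\delta$. So $rs\ge\max(L-1,t-3)$. $\square$

## 2 $O(\log n+\log^{2/r}n\log\frac1\delta)$ Bits Upper Bound

### 2.1 Protocol

Let $\beta=L^{2/r}$ and $\bar t=\lceil t+\log(r+2)\rceil$. Give each coordinate an independent uniform priority in $(0,1]$. We look for the support element of least priority $\xi$, which is uniform in the support.

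Given a threshold $y$, the *survivors* are the support elements of priority at most $y$. Let $a^*$ be the largest $a\in\{0,\dots,\lceil L\rceil\}$ with $\xi\le2^{-a}$.

We work modulo 2 and use two standard tools. First, $\bar t$ random parities test whether a vector is nonzero, with one-sided error $2^{-\bar t}$. Second, $O(k\log(2+N/k))$ fixed parities determine any $k$-sparse vector in $\mathbb F_2^N$.

To *refine at precision $\kappa$*, cut $(0,2^{-a^*}]$ into $\lceil2\bar t2^\kappa\rceil$ equal cells. Use sparse recovery to find the cells with an odd number of survivors. If there is one, replace $y$ by the minimum of $y$ and the right endpoint of the first such cell.

**Algorithm 1** The Sampler.

1. In each of the first $j_0$ passes, cut the interval of candidates for $a^*$ into $\lceil\beta\rceil$ nearly equal parts. For the first value $a$ of each part, test whether threshold $2^{-a}$ has a survivor. Keep the last part with a positive test.
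2. In pass $j_0+1$, run this test for every remaining candidate $a$. In parallel, for each candidate, refine $y=2^{-a}$ at precision $\kappa=\beta^{j_0+1}/L$ as if $a=a^*$. Keep the result for the largest $a$ with a positive test.
3. In each of passes $j_0+2,\dots,r-1$, set $\kappa\leftarrow\beta\kappa$ and refine.
4. In pass $r$, recover all survivors and output the one of least priority.

### 2.2 Analysis

**Theorem 1.** *For constant $r\ge2$, $\delta$ as in (1), and final vectors in $\{-1,0,1\}^n\setminus\{0\}$, there is an $r$-pass sampler using $O(\log n+\log^{2/r}n\log\frac1\delta)$ bits and a free random string.*

*Proof.* In each search pass, only the test of the part containing $a^*$ can cause an error.

Let $K$ be the support size. Except with probability $2\cdot2^{-\bar t}$, we have $\xi\le\bar t/K$, and at most $12\bar t$ support elements have priority at most $2\bar t/K$. Note that $2^{-a^*}\le\max(2\xi,1/n)$. So we start with at most $12\bar t$ survivors, and cells at precision $\kappa$ have length at most $2^{-\kappa}/K$.

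After a refinement, every occupied cell except the last has an even number of survivors. So the first and second survivors share a cell, as do the third and fourth, and so on. Any $k$ given gaps between $K$ uniform points have joint density at most $K^k$. With $k=\lceil\bar t/\kappa\rceil$, the probability that these $k$ gaps are all at most $2^{-\kappa}/K$ is at most $2^{-\bar t}$. Otherwise fewer than $2k$ survivors remain, and we use this as the next sparsity bound. The total failure probability is at most $(r+2)2^{-\bar t}\le\delta$.

Step 1 uses $O(t\beta)$ bits. In step 2 we have $\kappa\ge1$, and each of the $O(L/\beta^{j_0})$ candidates uses $O(t\kappa)$ bits, for a total of $O(t\beta)$. Going from precision $\kappa$ to $\beta\kappa\le L$ uses $O((t/\kappa+1)\beta\kappa)=O(t\beta+L)$ bits. The final precision is $\beta^{r-1}/L=L/\beta$, so step 4 uses $O(t\beta+L)$ bits. $\square$

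## 3 $\Omega\big(\log^{2/r}n\log\frac1\delta/(\log\log n+\log\log\frac1\delta)^{O(1)}\big)$ Bits Lower Bound

Algorithm 1 spends half of its passes finding the scale of the support. It spends the other half learning more and more bits about a few elements. We show that both costs must be paid.

Round by round, we tilt a uniform input distribution against the sketch, keeping the relative entropy far below $t$. Huang et al. [HPZZ20] use a plan of this kind for equality testing. Our additional difficulty is that the sketch wins by finding *any* element. Also, we cannot delete an element it has noticed, as [NPW17] does, because that would change its earlier observations. Instead we add elements that resemble the noticed ones and cancel in all earlier observations.

### 3.1 Setup

Let $\Gamma=\Lambda^c$, where the constant $c$ is chosen last. No hidden constant or exponent below depends on $c$. Put

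$$b=L^{2/r}/\Gamma,\qquad t'=t/\Gamma,\qquad S=bt',\qquad d=\lceil\log S\rceil,\qquad \eta=(tL)^{-4}.$$

Suppose for contradiction that $rs\le S$. By Lemma 2,

$$b\ge\Gamma/2,\qquad t'\ge L/(2b)\ge\Gamma/2,\qquad L/b^{j_0}\ge L^{1/r}\ge\Gamma/2. \tag{2}$$

As in [NPW17], we handle elements in bundles. A *bundle* of size $q$ is a sequence of $q$ signed unit vectors. Let $\mathcal B$ be the set of bundles of the size under discussion. Densities are taken relative to the uniform law on $\mathcal B$. A list $Z$ of bundles represents the sum of all its vectors, and $h(Z)$ is the image of this sum under a homomorphism $h$.

The *deficiency* of a random list of fixed length is $D(Z)=|Z|\log|\mathcal B|-H(Z)$, and $D(Z\mid Y)$ is defined likewise. Conditioning on an event of probability at least $\frac12$ takes a deficiency or mutual information of value $y$ to at most $2y+2$. This is because revealing the indicator of the event adds at most one bit.

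All our bundle sizes are powers of two not exceeding $n^{1/8}$, and all our lists have $\tilde O(t)\le(tL)^2$ bundles. Call a list *bad* if its sum is in $\{-1,0,1\}^n\setminus\{0\}$ and the sketch fails on it. By Lemma 1 and averaging, we can fix a deterministic sketch such that, for every such size and length, a uniform list is bad with probability at most $\delta(tL)^3\le2^{-t/2}$.

Let $\tau_j$ be the coset learned in round $j$, and let $h_j$ be the quotient map by $\mathcal L_j$. Then $\tau_j$ takes at most $2^S$ values, and it determines the earlier cosets and $h_{j+1}$. All quotient groups have order at most $2^S$. Every input with $h_j(x)=\tau_j$ produces the same first $j$ rounds.

### 3.2 Absorption

In this subsection, random variables take values in an abelian group $G$ of order at most $2^S$. We use the Kaimanovich–Vershik inequality [KV83] in the form

$$H(A+B+E)\le H(A+B)+H(A+E)-H(A)+\big[H(A)+H(B)+H(E)-H(A,B,E)\big]. \tag{3}$$

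It follows from submodularity of entropy: each of $(A+B,E)$ and $(A+E,B)$ determines $A+B+E$, and together they determine $(A,B,E)$. The bracket vanishes for independent variables.

Say that $X$ *$\theta$-absorbs* a set $\mathcal G\subseteq G$ if $H(X+e)\le H(X)+\theta$ for every $\mathcal G$-valued $e$ independent of $X$. By (3), this property survives adding an independent summand to $X$. A set or law is *symmetric* if it is invariant under negation.

The first lemma finds a little noise that absorbs almost everything, including the values taken by the noise itself. For a family $W$ of laws, let $\Sigma W$ be a sum of fresh independent samples, one from each law.

**Lemma 3.** *Let $\bar\pi$ be a symmetric law, $k\ge2$, $\nu=\lceil\log k\rceil$ and $R=(2/\eta)^{\nu(\nu+1)}$. Given finitely many variables $X_a$, put $f(W)=\sum_aH(X_a+\Sigma W)$. Let $\Delta>0$, and suppose $f(W)-f(\emptyset)\le\Delta$ for every family of at most $k$ symmetric laws bounded pointwise by $R\bar\pi$.*

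*Then there are such a family $W$ of exactly $k$ laws and a symmetric set $\mathcal G$ with two properties:*

- *$\mathcal G$ has mass at least $1-\eta$ under $\bar\pi$ and under each law of $W$;*
- *each $X_a+\Sigma W$ $(10\nu\Delta/k)$-absorbs $\mathcal G$.*

*Proof.* The function $f$ is monotone. By (3), the gain from appending a law can only decrease as the family grows. Let $\theta_0=4\Delta/k$. We build families $\emptyset=W_0\subseteq\dots\subseteq W_\nu$ and symmetric sets $G=\mathcal G_0\supseteq\dots\supseteq\mathcal G_\nu$ such that

$$f(W_i\cup W')-f(W_i)\le2^{-i}\Delta+i\theta_0|W'| \tag{4}$$

for every family $W'$ of symmetric laws on $\mathcal G_i$. For $i=0$ we need (4) only for the families in the hypothesis.

Starting from $W_i$, run $2(i+1)$ stages. Number the stages $1,2,\dots$ consecutively over all $i$, and give stage $z$ the cap $\rho=(2/\eta)^z\le R$. During a stage, keep appending a symmetric law on $\mathcal G_i$ bounded by $\rho\bar\pi$, as long as one gains more than $(i+1)\theta_0$.

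By (4), the number of laws appended to $W_i$ never exceeds $2^{-i}k/4$, and their total gain is at most $(i+1)2^{-i}\Delta$. So some stage gains at most $2^{-i-1}\Delta$. Let $\rho$ be its cap, and let $W_{i+1}$ and $W^+$ be the families at its start and end.

Put $Y_a=X_a+\Sigma W^+$. The gain of a law $\pi$ at $W^+$ is $\sum_aI(e;Y_a+e)$, where $e\sim\pi$. Let $\pi^*$ maximize it among the laws allowed in this stage. Let $Q_a$ be the law of $Y_a+e$ under $\pi^*$, and define

$$\psi(y)=\tfrac12\sum_a\big(\mathrm{KL}(Y_a+y\,\|\,Q_a)+\mathrm{KL}(Y_a-y\,\|\,Q_a)\big).$$

Every symmetric $\pi$ has gain at most $\mathbb E_\pi\psi$. First-order optimality of $\pi^*$, which is the usual saddle point for channel capacity, gives $\mathbb E_\pi\psi\le\mathbb E_{\pi^*}\psi\le(i+1)\theta_0$ for every allowed $\pi$.

Let $\mathcal G_{i+1}=\{y\in\mathcal G_i:\psi(y)\le(i+1)\theta_0\}$. The deleted set has $\bar\pi$-mass below $1/\rho$, since otherwise $\bar\pi$ conditioned on it would be allowed. Each symmetric law on $\mathcal G_{i+1}$ gains at most $(i+1)\theta_0$ at $W^+$. Since $f(W_{i+1}\cup W')\le f(W^+\cup W')$, we obtain (4) for $i+1$.

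Take $\mathcal G=\mathcal G_\nu$. A law of $W_\nu$ appended with cap $\rho$ is affected only by deletions from later stages. Their total $\bar\pi$-mass is at most $\eta/\rho$, so the law loses mass at most $\eta$. The same holds for $\bar\pi$, with $\rho=1$.

Pad $W_\nu$ to $k$ laws with copies of $\bar\pi$. By (4), any symmetric law on $\mathcal G$ gains at most $5\nu\Delta/k$. For an arbitrary law, symmetrizing and using concavity of entropy loses a factor of at most 2. $\square$

When $\bar\pi$ is the image of a law on bundles, we *lift* each law of $W$: draw a group element from it, then draw a bundle from the original law conditioned on that image. This multiplies the density by at most $R$. In our applications $\log R=\tilde O(1)$.

The next lemma handles summands that depend on the absorber. Its halving argument is in the spirit of Clarkson's sampling method [Cla95]. For a list $w$ of $\mathcal G$-valued variables, with sum $\Sigma w$, put

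$$\operatorname{cost}(w;Y)=\theta|w|+\sum_iH(w_i)-H(w\mid Y).$$

**Lemma 4.** *Let $Y$ be a sum of at least $d$ independent variables that each $\theta$-absorb $\mathcal G$, where $\theta>0$. For every list $w$ of $\mathcal G$-valued variables jointly distributed with $Y$,*

$$H(Y+\Sigma w)-H(Y)\le5d\operatorname{cost}(w;Y)+1.$$

*Proof.* Merging extra summands, write $Y=X_1+\dots+X_d$. Let $Y_j=X_1+\dots+X_j$ and

$$\phi_j=\sup_w\big[H(Y_j+\Sigma w)-H(Y_j)-5j\operatorname{cost}(w;Y_j)\big].$$

Since $\phi_0\le S$, it suffices to show $\phi_{j+1}\le\phi_j/2$.

Let $w^*$ maximize $H(Y_j+\Sigma w^*)-(5j+4)\operatorname{cost}(w^*;Y_j)$. A maximizer exists because only boundedly many lengths matter. Let $y^*$ be its cost. Comparing with the empty list gives $4y^*\le\phi_j$.

Take any $w$, and let $y=\operatorname{cost}(w;Y_{j+1})$. Couple the variables so that $X_{j+1}$ is independent of $(Y_j,w^*)$, and $w$ depends on all three only through $Y_{j+1}$. Then

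$$\begin{aligned}
H(Y_{j+1}+\Sigma w)&\le H(Y_{j+1}+\Sigma w^*+\Sigma w)+y^*\\
&\le H(Y_{j+1}+\Sigma w^*)+H(Y_j+\Sigma w^*+\Sigma w)-H(Y_j+\Sigma w^*)+y+y^*\\
&\le H(Y_{j+1}+\Sigma w^*)+(5j+5)y+y^*.
\end{aligned}$$

The first line uses $I(w^*;Y_{j+1},w)\le I(w^*;Y_j)\le y^*$. The second is (3) with $A=Y_j+\Sigma w^*$ and $B=X_{j+1}$; the bracket is at most $I(w;Y_{j+1})\le y$. The third uses maximality of $w^*$, since appending $w$ raises its cost by at most $y$.

Applying (3) repeatedly with $A=X_{j+1}$ gives

$$H(Y_{j+1}+\Sigma w^*)-H(Y_{j+1})\le I(w^*;Y_j)+\sum_i\big(\theta+I(w_i^*;w^*_{<i})\big)=y^*.$$

Hence $\phi_{j+1}\le2y^*\le\phi_j/2$. $\square$

### 3.3 Hiding the Scale

Fix $h_j$. Let $p$ be the law of $h_j(e)$ for a uniform bundle $e$ of size $2^a$, and let $F_j(a)\in[0,S]$ be its entropy. This is nondecreasing in $a$. Call $\tau_j$ *invisible at scale $a$* if shifting $p$ by $\tau_j$ changes it by at most $1/S$ in statistical distance. It is then invisible at all larger scales.

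An invisible coset has a *splitting* $(u,v)$, defined as follows. Draw $y$ with probability proportional to $\min(p(y),p(\tau_j-y))$. Then draw independent uniform bundles $u,v$ subject to $h_j(u)=y$ and $h_j(v)=\tau_j-y$. Since $p$ is symmetric, the normalizing sum is at least $1-1/S$. So $u$ and $v$ have density at most 2, and the law of $y$ is within $1/S$ of $p$.

**Lemma 5.** *For each $j\le j_0$ there are a distribution of $\tau_j$ and an integer window $[a,a+\ell]\subseteq[0,L/8]$, with $\ell=\Omega(L/b^j)$, such that $\tau_j$ is always invisible at scale $a$ and*

$$\mathbb E F_j(a+\ell)-H(\tau_j)\le O(t').$$

*Proof.* For $j=0$, take $[0,\lfloor L/8\rfloor]$. For the inductive step, let $\ell'=\lfloor\ell/\lceil b\rceil\rfloor$. Some subwindow $[a',a'+\ell']$ satisfies

$$\mathbb E[F_{j+1}(a'+\ell')-F_{j+1}(a')]\le S/b=t'.$$

Take a splitting $(u,v)$ of $\tau_j$ at scale $a'$, and let $\tau_{j+1}$ be the coset learned on this list. Then

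$$H(\tau_{j+1}\mid\tau_j)\ge H(h_{j+1}(u)\mid h_j(u),\tau_j)\ge\mathbb E[F_{j+1}(a')-F_j(a')]-1.$$

It follows that $\mathbb EF_{j+1}(a'+\ell')-H(\tau_{j+1})\le O(t')$.

Now fix $\tau_j$, write $h=h_{j+1}$, and let $g=\lceil5\log S\rceil+4$. Let $Y$ be the image under $h$ of a uniform bundle of size $2^{a'+g}$. Let $e$ be an independent uniform bundle of size $2^{a'}$. Successive entropy increments decrease by (3), so $I(e;Y+h(e))\le S2^{-g}$.

By Pinsker's inequality, the law of $Y$ shifted by $h(e)$ has expected distance at most $1/(4S^2)$ from one fixed law. Both $u$ and $-v$ have density at most 2. Hence the shifts by $h(u)$ and by $-h(v)$ have expected distance at most $S^{-2}$ from each other. So $\tau_{j+1}$ is invisible at scale $a'+g$ with probability at least $1-1/S$.

Condition on this event. This changes $\mathbb EF_{j+1}(a'+\ell')$ by at most 1 and lowers $H(\tau_{j+1})$ by at most 2. The window $[a'+g,a'+\ell']$ is long enough by (2). $\square$

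### 3.4 Hiding the Coordinates

A random list is *$\kappa$-spread* if no bundle in it can be guessed from the others with probability above $2^\kappa/|\mathcal B|$.

Let $Z$ be a random list, divided in a fixed way into at most $2^j$ *clusters*, each made of $M_j=(2d)^{r-j+1}$ *blocks*. Run the sketch on $Z$. Let $T$ consist of $\tau_j$ and the values $h_j(C)$ of all clusters $C$. For $\kappa\ge1$, call $Z$ *$\kappa$-hard after round $j$* if each cluster $C$ has an auxiliary variable $\Theta$, which determines $h_j$, such that:

- **(a)** The pairs $(C,\Theta)$ are independent given $T$. Also, $C$ is independent of $T$ given $(\Theta,h_j(C))$.
- **(b)** Given any value of $\Theta$, the blocks of $C$ are independent and $\kappa$-spread.
- **(c)** Each value of $\Theta$ determines a symmetric set $\mathcal G$ and a number $\theta>0$, with $\mathbb E\theta\le\kappa$. Given that value, $h_j(A)$ $\theta$-absorbs $\mathcal G$ for each block $A$ of $C$. Moreover, with conditional probability at least $1-1/S$, the map $h_j$ sends every bundle of $C$ into $\mathcal G$.

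We create clusters by conditionally independent resampling, a standard device in entropy sumset theory [Tao10].

**Lemma 6.** *Let $\kappa_0=\max(1,b^{j_0+1}/L)$. There is a list of length and deficiency $\tilde O(t')$ that is $\tilde O(\kappa_0)$-hard after round $j_0+1$.*

*Proof.* Take $\tau=\tau_{j_0}$ and its window from Lemma 5. Let $k=\lceil t'\rceil$, take $R$ from Lemma 3, and put

$$m=M_{j_0+1}(k+1)+1,\qquad g=\big\lceil\log\big(m\lceil R\ln(mS)\rceil\big)\big\rceil=\tilde O(1).$$

Given $\tau$, any list $A$ of at most $m$ independent bundles of size $2^{a'}$ and density at most $R$ satisfies

$$H(h_j(A))\le F_j(a'+g)+1\qquad(j=j_0,\ j_0+1). \tag{5}$$

To see this, cut a uniform bundle of size $2^{a'+g}$ into $2^g$ pieces, and allot $\lceil R\ln(mS)\rceil$ pieces to each law in $A$. Generate each allotted piece as a mixture that uses its allotted law with probability $1/R$. Every law is used with probability at least $1-1/S$. Conditioning on these choices gives $F_j(a'+g)\ge(1-1/S)H(h_j(A))$, which proves (5).

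Choose $[a',a'+g]$ inside the window so that $\Delta=F_{j_0+1}(a'+g)-F_{j_0+1}(a')+1$ has mean $\tilde O(1+S/\ell)$. Use bundles of size $2^{a'}$ from now on. For each $\tau$, apply Lemma 3 to the single variable $h_{j_0+1}(e)$, with $e$ uniform, and let $\bar\pi$ be the law of this variable. The hypothesis holds by (5). The resulting $\theta$ has mean $\tilde O(1+b/\ell)=\tilde O(\kappa_0)$.

Form a block from one uniform bundle and $k$ bundles drawn from the lifted laws. Let $A$ consist of $M_{j_0+1}$ independent such blocks, and let $(u,v)$ be an independent splitting of $\tau$. Set $U=(u,A)$ and $V=(v,-A)$, placing $u$ and $v$ in the first blocks. Now redraw $V$ from its law given $(\tau,h_{j_0}(U))$.

Let $Z$ have clusters $U$ and $V$, with $\Theta=\tau$. Its sum still lies in $\tau$, and each cluster keeps its law given $\tau$. The redrawing gives (a). The blocks are $(\log R)$-spread, which gives (b). Each bundle misses $\mathcal G$ with probability at most $2\eta$, which gives (c). Finally, by (5) and Lemma 5,

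$$D(Z)=D(U\mid\tau)+D(V\mid\tau)+H(h_{j_0}(U)\mid\tau)-H(\tau)\le2m\log R+O(t').\qquad\square$$

In a hard list, even the bundle about which most is known is well hidden.

**Lemma 7.** *Let $Z$ be $\kappa$-hard after round $j$. Let $u,v$ be disjoint unions of blocks of one cluster, where $v$ has at least $d$ blocks. Put $\sigma=h_j(u)+h_j(v)$ and*

$$\iota_i=\log\big(|\mathcal B|\cdot\mathbb P(u_i\mid u_{-i},\sigma,\Theta)\big),$$

*where the probability is evaluated at the realized bundle $u_i$, and $u_{-i}$ denotes the other bundles of $u$. Then $\mathbb E\max_i\iota_i^+=\tilde O(\kappa)$.*

*Proof.* Fix $\Theta$, and let $Y=h_j(v)$, which is independent of $u$. Let $J$ be the index maximizing $\iota_i$, and let $e=u_J$. By Gibbs' inequality,

$$\mathbb E\iota_J\le\log|\mathcal B|-H(e\mid J,u_{-J})+I(e;\sigma\mid J,u_{-J}).$$

By (b) and a union bound over $J$, one can guess $e$ from $(J,u_{-J})$ with probability at most $|u|2^\kappa/|\mathcal B|$. So the first two terms total at most $\kappa+\log|u|$.

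Since $I(Y;u,J)\le\log|u|$, the last term is at most $H(Y+h_j(e))-H(Y)+\log|u|$. Replace $h_j(e)$ by a fixed member of $\mathcal G$ whenever it lies outside $\mathcal G$. By (c), this changes the entropy of the sum by at most 2. The resulting one-element list has cost at most $\theta+\log|u|$. Lemma 4 now gives $\mathbb E\iota_J\le\tilde O(\kappa+\theta)$.

Finally, $\iota_J^+\le\iota_J+\iota_1^-$, and $\mathbb E\iota_1^-\le1$ because $y\log(1/y)\le1$ on $[0,1]$. Average over $\Theta$. $\square$

Suppose $Z$ is $\kappa$-hard after round $j<r$, and let $2\le k\le t$. Write $h=h_j$ and $h'=h_{j+1}$. The following procedure is applied to all clusters $C$ simultaneously.

**Algorithm 2** One Round of the Adversary.

1. Group the blocks of $C$ into $M_{j+1}$ pairs $(u_\gamma,v_\gamma)$, with $d$ blocks on each side. Let $\sigma_\gamma=h(u_\gamma)+h(v_\gamma)$ and $\Theta'=(\Theta,T,(\sigma_\gamma)_\gamma)$.
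2. Let $\mathcal F$ be the event that $h$ sends every bundle of $C$ into $\mathcal G$, and that $\iota_i\le\kappa_1$ for all $i$ in all pairs $(u_\gamma,v_\gamma)$ and $(v_\gamma,u_\gamma)$. By Lemma 7, choose $\kappa_1=\tilde O(\kappa)$ so that $\mathbb P(\mathcal F)\ge1-2^{-r-2}$. Call $\Theta'$ *good* if $\mathbb P(\mathcal F\mid\Theta')\ge\frac12$. Condition on the event $\mathcal E$ that, in every cluster, $\mathcal F$ holds and $\Theta'$ is good.
3. Given $\Theta'$ and $\mathcal F$, take the law of a uniformly chosen bundle of $C$, negated with probability $\frac12$. Let $\bar\pi$ be its image under $h'$. Apply Lemma 3 to all the variables $h'(u_\gamma),h'(v_\gamma)$, with $\Delta=2M_{j+1}S$. For each $\gamma$, draw a fresh list $W_\gamma$ of $k$ bundles from the lifted laws.
4. Let $U$ have blocks $(u_\gamma,W_\gamma)$, and let $V$ have blocks $(v_\gamma,-W_\gamma)$. Keep $(U,\Theta')$. Redraw $V$, together with its own copy of $\Theta'$, from their law given $(T,h(U))$. Replace $C$ by these two clusters.

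**Lemma 8.** *The resulting list $Z'$ is $\tilde O(\kappa+S/k)$-hard after round $j+1$. It has $\tilde O(k)$ more bundles than $Z$, and $D(Z')\le2D(Z)+\tilde O(k\kappa)$.*

*Proof.* We first examine the conditioning. In one cluster, the probability that $\mathcal F$ fails or $\Theta'$ is not good is at most $2\mathbb P(\overline{\mathcal F})$. So $\mathbb P(\mathcal E)\ge\frac12$, and after step 2 the deficiency is at most $2D(Z)+2$. The clusters remain independent given $T$.

By (a) and (b), before step 2 the pairs are independent given $\Theta'$, and pair $\gamma$ has its law given $(\Theta,\sigma_\gamma)$. The event $\mathcal F$ is a product over pairs, so they remain independent given $\Theta'$. After the conditioning, each value of $u_\gamma$ has probability at most

$$2^{\kappa_1+1}\,\mathbb P\big((u_\gamma)_{-i}\mid\Theta'\big)/|\mathcal B|$$

for every $i$, where $\mathbb P$ is the unconditioned law. The same holds for $v_\gamma$. So both sides are $(\kappa_1+1)$-spread, and their bundles have density at most $2^{\kappa_1+1}$. The inserted bundles therefore have density at most $R2^{\kappa_1+1}$, and $h$ sends them into $\mathcal G$.

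*Hardness.* Step 4 preserves $h(U)+h(V)=h(C)$, so $Z'$ produces the same $\tau_j$ and determines $T$. It also preserves the joint law of each new cluster with its auxiliary variable. Thus (b) follows from the previous paragraph. Lemma 3 gives (c), with $\theta=\tilde O(S/k)$; the expected number of bundles outside the new absorbed set is at most $(tL)^2\eta\le1/S$.

For (a), the new clusters with their auxiliary variables are independent given $T$ and all the values $h(U)$. They stay independent when each cluster's value under $h'$ is revealed. Moreover, given one new cluster and its auxiliary variable, the law of the others depends only on $T$ and that cluster's value under $h$.

*Deficiency.* Work under $\mathcal E$, and let $W=(W_\gamma)_\gamma$. We have

$$H(Z')=H(T)+\sum_C\big[H(U\mid T)+H(V\mid h(U),T)\big].$$

Apply the chain rule to $V$, exposing $W$ first. This gives

$$\begin{aligned}
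H(U\mid T)+H(V\mid h(U),T)&\ge H(C,W\mid T)+H(W\mid h(U),T)\\
&\ge H(C\mid T)+2H(W\mid\Theta')-I(W;h(U)\mid\Theta').
\end{aligned}$$

So cluster $C$ adds at most

$$2D(W\mid\Theta')+\sum_\gamma I\big(W_\gamma;\,h(u_\gamma)+h(W_\gamma)\mid\Theta'\big) \tag{6}$$

to the deficiency. The first term is $\tilde O(k\kappa)$ by the density bound.

Since $\mathbb P(\mathcal E)\ge\frac12$, it suffices to bound each mutual information in (6) without conditioning on $\mathcal E$. In the unconditioned space, generate $W_\gamma$ from $\Theta'$ by the same rule when $\Theta'$ is good. Otherwise, use $k$ copies of a bundle, fixed by $\Theta$, whose image is in $\mathcal G$.

Fix $\Theta$. Put $X=h(u_\gamma)$ and $Y=h(v_\gamma)$, which are independent. Let $w$ be the list of images of the bundles of $W_\gamma$. The mutual information is

$$\begin{aligned}
H(X+\Sigma w\mid\Theta')-H(X\mid\Theta')&\le H(X+\Sigma w\mid X+Y)-H(X\mid X+Y)\\
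&\le\big[H(X+\Sigma w)-H(X)\big]+\big[H(Y-\Sigma w)-H(Y)\big].
\end{aligned}$$

Given $\Theta'$, the $w_i$ are independent of each other and of $(X,Y)$. So $\operatorname{cost}(w;X)$ and $\operatorname{cost}(-w;Y)$ are at most $\theta k+\sum_iI(w_i;\Theta')$. Comparing each bundle law with an equal mixture of the uniform law and the fixed bundle gives $I(w_i;\Theta')\le\kappa_1+\log R+2$. Apply Lemma 4 to both brackets and average over $\Theta$. This bounds (6) by $\tilde O(k\kappa)$. $\square$

### 3.5 Analysis

**Theorem 2.** *Fix $r\ge2$, and let $\delta$ satisfy (1). Consider an $r$-pass support-finder, or $\ell_p$-sampler for any $p$, with failure probability $\delta$ on all turnstile streams of unrestricted length whose final vector is in $\{-1,0,1\}^n\setminus\{0\}$. Its space is*

$$\Omega\left(\log n+\frac{\log^{2/r}n\,\log\frac1\delta}{(\log\log n+\log\log\frac1\delta)^{c_r}}\right),$$

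*where $c_r$ depends only on $r$.*

*Proof.* By Lemma 2, it suffices to refute $rs\le S$ and take $c_r=2c$. Note that

$$\kappa_0b^{\lfloor r/2\rfloor}=\max\big(b^{\lfloor r/2\rfloor},\,b^r/L\big)\le L/\Gamma.$$

By (2), it follows that $\kappa_0b^i\le t'/2$ for $i<\lfloor r/2\rfloor$.

Start from Lemma 6. For $i=0,\dots,\lfloor r/2\rfloor-1$, apply Lemma 8 with $k=\lceil t'/(\kappa_0b^i)\rceil$. This takes hardness $\tilde O(\kappa_0b^i)$ to $\tilde O(\kappa_0b^{i+1})$ and keeps the length and deficiency at $\tilde O(t')$. We end with a list $Z$ that is $\tilde O(L/\Gamma)$-hard after round $r$, with $D(Z)=\tilde O(t/\Gamma)$.

Apply Lemma 7 with $u$ equal to any two blocks of a cluster, and $v$ equal to its other $2d-2\ge d$ blocks. There are $\tilde O(1)$ such choices. For $c$ large enough, with probability at least $\frac34$, all the resulting $\iota_i$ are at most $L/2$. By (a), the conditional laws defining them are unchanged if we also condition on $T$ and on the other clusters.

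Take two bundles $e,e'$ of $Z$. Choose $u$ to contain $e$, and also $e'$ if it lies in the same cluster. The conditioning then fixes both $e'$ and the output of the sketch. A uniform bundle of size $q$ repeats a coordinate, shares a coordinate with $e'$, or contains the output coordinate with probability at most $3q^2/n$. So the probability that $e$ does one of these things while its $\iota_i$ is at most $L/2$ is at most $3q^2/\sqrt n$. Summing over pairs gives at most $3(tL)^4n^{-1/4}=o(1)$.

Hence, with probability at least $\frac12$, all coordinates occurring in $Z$ are distinct and the output is none of them. Such a list is bad.

On the other hand, bad lists have uniform measure at most $2^{-t/2}$. Encoding $Z$ by first saying whether it is bad, as in [NPW17, Lemma 8], gives

$$\mathbb P(Z\text{ is bad})\le\frac{D(Z)+1}{t/2}=\tilde O(1/\Gamma).$$

For $c$ large enough this is below $\frac12$, a contradiction. $\square$
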